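# On Gradient Scattering in Adversarial Training: Sharp Exponents for Wide Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the gradient of the adversarial loss changes under an arbitrarily small random perturbation of the weights. We consider ReLU networks of fixed depth at Gaussian initialization, the logistic loss on a fixed number of separated data points, exact inner maximization and a small relative budget $\epsilon$. The input dimension tends to infinity and the width grows faster. For every small enough relative noise level, held fixed in this limit, the adversarial examples move by $\Theta(\epsilon^2)$ under $\ell_2$ attacks and by $\tilde\Theta(\epsilon^{4/3})$ under $\ell_\infty$ attacks. The gradient in the top two layers changes by $\Theta(\epsilon)$ and $\tilde\Theta(\epsilon^{2/3})$, respectively. None of these bounds depends on the noise level, whereas the change of the corresponding vanilla gradient vanishes with it. For the full gradient, this gives lower bounds at every depth and matching upper bounds for one hidden layer.

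## 1 Introduction

Adversarial training [2] minimizes the worst loss over a budget of perturbed inputs. The worst input depends on the parameters, and when it jumps, so does the gradient. Liu et al. [1] call this *gradient scattering*. For losses with Lipschitz gradients, they prove

$$\|\nabla\mathcal L_\epsilon(\theta_1)-\nabla\mathcal L_\epsilon(\theta_2)\|\le L_{\theta\theta}\|\theta_1-\theta_2\|+2\epsilon L_{\theta x}.\tag{1}$$

For ReLU networks they add two constants that account for the kinks.

The last term of (1) is attained at special parameters, where opposite points of the budget tie. One may hope to remove it at typical parameters and in typical directions. Two findings support this hope. Kanai et al. [3] prove local smoothness for $\ell_2$ attacks that follow a nondegenerate local maximum. The experiments of [1] show that the perturbations found by projected gradient descent (PGD) change little along random parameter directions.

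We show that the additive term survives at random parameters and in random directions, and we find its order for wide ReLU networks. The argument behind (1) bounds the jump by the variation of the gradient over the whole budget. In our setting, this variation is of order $\sqrt\epsilon$ already for the gradient of the logit. We prove that the exponent can be improved from $1/2$ to $1$ for $\ell_2$ attacks and to $2/3$ for $\ell_\infty$ attacks, and no further.

**Contributions.** Our results concern Gaussian weights, fixed depth, small $\epsilon$, and the limit in which both the input dimension and the ratio of width to dimension diverge.

1. We bound the displacement of near-optimal adversarial examples under small weight noise. The upper and lower bounds match up to a constant for $\ell_2$ and up to logarithms for $\ell_\infty$.
2. For a fixed number of separated data points, we obtain matching bounds of the same kind for the gradient in the top two layers. In particular, $\ell_\infty$ scattering is superlinear in $\epsilon$.
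3. We give a proof of *disorder chaos*, the instability of a maximizer under small noise, that rests on Gaussian comparison and convexity. It needs no formula for the maximum.

**Notation and Terminology.** We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of linear maps. We set $\hat x=x/\|x\|$ and $\Lambda=\log(1/\epsilon)$, and $\tilde\Theta$ hides powers of $\Lambda$. Positive constants $c,C$ depend only on the depth and may change between occurrences. The input dimension is $d$. The terms $o(\cdot)$, $o_P(\cdot)$ and "with high probability" (w.h.p.) refer to $d\to\infty$ with the depth, sample size, budget and noise level fixed. "Vanilla" means $\epsilon=0$.

## 2 Related Work

**Smoothness of the Adversarial Loss.** The adversarial loss is smooth when the inner problem is smooth and strongly concave [4, 5]. Without concavity, (1) is the standard substitute, and it underlies the stability bounds of [6]. The closest work is [3]. It treats linear models and nondegenerate local maxima, and argues that $\ell_\infty$ budgets cause more non-smoothness than $\ell_2$ budgets. It names switching between local maxima as a limitation of its analysis. We quantify this switching for global maxima.

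**Adversarial Examples in Random Networks.** Perturbations of relative size about $d^{-1/2}$ change the sign of a random network [7, 8, 9]. We fix the relative budget and study the location of the maximizer. We use the arc-cosine kernels of [10] and the parameterization of [11].

**Disorder Chaos.** Chaos in spin glasses was established in [12], and for ground states in [13, 14, 15]. The ground-state results rely on the Parisi formula and concern the sphere or the discrete cube. Our process has a linear part, which acts as an external field. The results that allow a field [13, 14] assume rapidly decaying covariance coefficients, while those of the ReLU kernel decay polynomially. They also do not treat the solid cube. Formally inserting the ReLU kernel in [13, Proposition 2] does suggest our $\ell_2$ exponent. Our comparison of local and global responses to noise is in the spirit of the de Almeida–Thouless instability [16].

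## 3 Theoretical Analysis

### 3.1 Wide Random Networks

The network has $L\ge1$ hidden layers of width $n$, where $n/d\to\infty$:

$$h_0(x)=x,\qquad h_l(x)=\sqrt{2/n}\,\big(W_lh_{l-1}(x)\big)_+,\qquad f_\theta(x)=a^Th_L(x).$$

The entries of $\theta=(W_1,\dots,W_L,a)$ are independent standard Gaussians. For a noise level $\tau$, let

$$\theta'=t\theta+\tau\xi,\qquad t=\sqrt{1-\tau^2},$$

where $\xi$ is an independent copy of $\theta$.

The data are deterministic unit vectors $x_1,\dots,x_N$ with $|\langle x_i,x_j\rangle|\le1/2$ for $i\ne j$, and arbitrary labels $y_i\in\{\pm1\}$. The budgets are

$$S^{(2)}_\epsilon(x)=\{z:\|z-x\|\le\epsilon\},\qquad S^{(\infty)}_\epsilon(x)=\{z:\|z-x\|_\infty\le\epsilon/\sqrt d\}.$$

A typical input coordinate has size $1/\sqrt d$, so $\epsilon$ is a relative size in both cases. The adversarial loss is

$$\mathcal L_\epsilon(\theta)=\frac1N\sum_{i=1}^N\ \max_{z\in S^{(p)}_\epsilon(x_i)}\log\big(1+e^{-y_if_\theta(z)}\big).$$

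A point $z$ in the budget of $x_i$ is *$\eta$-optimal for $\theta$* if $-y_if_\theta(z)$ is within $\eta\sqrt d$ of its maximum. This maximum is of order $\epsilon\sqrt d$. Our bounds use the following scales.

| Budget | $r_-$ | $r_+$ |
|---|---|---|
| $p=2$ | $\epsilon^2$ | $\epsilon^2$ |
| $p=\infty$ | $\epsilon^{4/3}\Lambda^{-5/3}$ | $\epsilon^{4/3}\Lambda^{1/3}$ |

### 3.2 Displacement of Adversarial Examples

**Theorem 1.** *Let $p\in\{2,\infty\}$ and $0<\epsilon\le\epsilon_0(L)$. There is $\tau_0=\tau_0(L,\epsilon)>0$ such that for every $\tau\in(0,\tau_0]$ there is $\eta>0$ with the following property. Fix a data point, and let $z$ be a random point of its budget such that $(\theta,z)$ is independent of $\xi$. Then w.h.p. every $z'$ that is $\eta$-optimal for $\theta'$ satisfies:*

*(a) $\|\hat z-\hat z'\|\ge c\,r_-$, and hence $\|z-z'\|\ge c\,r_-$;*

*(b) $\|z-z'\|\le C\,r_+$, if $z$ is $\eta$-optimal for $\theta$.*

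The proof is in Appendix B.4. Part (a) applies to the output of any attack run on $\theta$, whatever its cost. Knowing the weights to any fixed relative accuracy does not locate the optimal adversarial example to within $cr_-$.

### 3.3 Gradient Scattering

Let $\nabla_{\rm top}$ be the gradient with respect to $(W_L,a)$. For $L=1$ it is the full gradient. The function $\mathcal L_\epsilon$ is locally Lipschitz, so it is almost surely differentiable at $\theta$ and $\theta'$.

**Theorem 2.** *Let $p\in\{2,\infty\}$, $0<\epsilon\le\epsilon_0(L,N)$ and $0<\tau\le\tau_0(L,N,\epsilon)$. Then w.h.p.*

$$c\sqrt{r_-/N}\ \le\ \|\nabla_{\rm top}\mathcal L_\epsilon(\theta)-\nabla_{\rm top}\mathcal L_\epsilon(\theta')\|\ \le\ C\sqrt{r_+/N}.$$

*For the vanilla loss and every $\delta>0$,*

$$\lim_{\tau\to0}\limsup_{d\to\infty}\mathbb P\big(\|\nabla_{\rm top}\mathcal L_0(\theta)-\nabla_{\rm top}\mathcal L_0(\theta')\|>\delta\big)=0.$$

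The proof is in Appendix B.5. The lower bound also holds for the full gradient, whose difference has at least the same norm.

For $\ell_2$ attacks the change is $\Theta(\epsilon/\sqrt N)$. An additive term linear in $\epsilon$, as in (1), is therefore necessary even for typical pairs of parameters.

For $\ell_\infty$ attacks the change lies between $c\epsilon^{2/3}\Lambda^{-5/6}/\sqrt N$ and $C\epsilon^{2/3}\Lambda^{1/6}/\sqrt N$. This rules out every dimension-free bound of the form $\omega(\tau)+C\epsilon$ with $\omega(\tau)\to0$ as $\tau\to0$. Note that our $\ell_\infty$ budget is contained in our $\ell_2$ budget, yet it scatters the gradient more.

## 4 Analysis of the Inner Maximization

Both theorems follow from three propositions about the infinite-width process. Fix a unit vector $x_0$, let $S$ be its budget, and assume that $\epsilon$ is small. Put

$$\kappa(q)=\frac{\sqrt{1-q^2}+(\pi-\arccos q)\,q}{\pi},$$

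and let $\kappa_L$ be its $L$-fold composition. Let $F$ be the centered Gaussian process with covariance

$$K(x,x')=\|x\|\|x'\|\,\kappa_L(\langle\hat x,\hat x'\rangle).$$

For a centered Gaussian process $X$, define

$$I_X(u,u')=\mathbb E\big(X(u)-X(u')\big)^2,\qquad V_A(X)=d^{-1/2}\,\mathbb E\sup_{A}X.$$

We abbreviate $V(A)=V_A(F)$ and $v=V(S)$. For a standard Gaussian vector $\gamma\in\mathbb R^d$, the width of $A$ is $w(A)=V_A(\langle\gamma,\cdot\rangle)$. Its local width is

$$w_A(R)=w\big(\{x-x':x,x'\in A,\ \|x-x'\|\le R\}\big).$$

### 4.1 Local and Global Response to Noise

Adding $s$ times an independent copy of $F$ multiplies the expected maximum by $\sqrt{1+s^2}\approx1+s^2/2$. The next proposition will show that a maximizer confined to a small region gains only about half as much.

**Proposition 1.** *There are constants $M,c_1>0$ with the following property. Let $A\subseteq S$ be nonempty and compact, let $0<r\le1$, and suppose that*

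$$w_A(2Mr)\le c_1\sqrt r\,V(A).\tag{2}$$

*Then there is a continuous centered Gaussian process $U$, independent of $F$, such that $I_U(x,x')\ge\|x-x'\|^2$ whenever $\|\hat x-\hat x'\|\le2r$, and*

$$V_A(F+sU)\le(1+s^2/4)\,V(A)+C/\sqrt d\qquad\text{for all }s^2\le c_1r.$$

The proof is in Appendix B.1. For the ball, (2) holds up to $r\asymp\epsilon^2$. For the vertices of the cube, short differences are sparse, and (2) holds up to $r=\tilde\Theta(\epsilon^{4/3})$.

### 4.2 Pairs of Adversarial Examples

The upper bounds compare two adversarial examples with their midpoint.

**Proposition 2.** *Let $\mathcal P$ be a set of pairs $(x,\Delta)$ with $x\in A\subseteq S$, $x\pm\Delta\in S$ and $\|\Delta\|\le r$. Let $\mathcal D$ be the set of their second components, and put $\bar F(x,\Delta)=\frac12(F(x+\Delta)+F(x-\Delta))$. Then*

$$V_{\mathcal P}(\bar F)\le V(A)+Cr\epsilon+C\sqrt r\,w(\mathcal D).$$

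The proof is in Appendix B.2.

### 4.3 Interior Coordinates under $\ell_\infty$ Attacks

A ReLU network need not attain its maximum at a vertex, so we must control the interior of the cube. Write $x=x_0+\epsilon\sigma/\sqrt d$ with $\sigma\in[-1,1]^d$. The *slack* of coordinate $i$ is $1-|\sigma_i|$. The coordinate is *free* if its slack exceeds $\epsilon^2$.

**Proposition 3.** *Let $p=\infty$. There are constants $c,C_0>0$ with the following property. Let $k\le d$ be an integer with $\phi=k/d\ge C_0(\epsilon\Lambda)^{2/3}$, and let $\epsilon^2\le\lambda\le1$. Suppose that every point of $A\subseteq S$ has at most $3k$ free coordinates and at least $k$ coordinates of slack at least $\lambda$. Then*

$$V(A)\le v-c\lambda\epsilon\phi^2.$$

The proof is in Appendix B.3. With $\lambda=\epsilon^2$, the proposition shows that near-optimal points have few free coordinates, which gives (2). With $\lambda=1/2$, it shows that midpoints of distant near-vertices are suboptimal, which is the input to Proposition 2.

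## 5 Discussion

**Order of limits.** We fix the relative noise level and then let $d\to\infty$. The theorems exclude a dimension-free modulus of continuity in relative parameter distance. They do not assert that a given finite network has a discontinuous gradient at a typical point.

**Scope.** Our results describe the landscape at initialization, and we make no claim about trained networks. Theorem 2 concerns the exact adversarial loss, so it does not conflict with the PGD experiments of [1]. For $L\ge2$, we have not proved the upper bound for the gradients of the lower layers. The $\ell_\infty$ gradient bounds differ by one factor of $\log(1/\epsilon)$.

**Activation function.** The lower bound uses the $k^{-5/2}$ decay of the Taylor coefficients of $\kappa$, which comes from the kink of the ReLU. The exponents need not carry over to smooth activations.

## 6 Conclusion

In wide random ReLU networks with small budgets, gradient scattering occurs for most parameters and most directions. In the top two layers, its order is $\epsilon$ for $\ell_2$ attacks and $\epsilon^{2/3}$, up to logarithms, for $\ell_\infty$ attacks. Large width removes the effect of the ReLU kinks from the vanilla gradient of these layers, but not from the adversarial one.

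## A Auxiliary Results

Expected suprema are understood as suprema over finite index subsets. We use four standard facts. The first is [17, Theorem 1.2]. For background on the others, see [18].

- **(G1)** Let $X,Y$ be centered Gaussian processes and $b$ a bounded deterministic function. If $I_X\le I_Y$, then $\mathbb E\sup(b+X)\le\mathbb E\sup(b+Y)$. If there are $m$ indices and $|I_X-I_Y|\le\delta$, the two expectations differ by at most $\sqrt{\delta\log m}$.
- **(G2)** A $C$-Lipschitz function of a standard Gaussian vector has variance at most $C^2$.
- **(G3)** Let a centered Gaussian process be indexed by a set of diameter at most $C$ in $\mathbb R^d$ or $\mathbb R^{2d}$. If it is $C$-Lipschitz in $L^2$ and has variance at most $\delta^2\le1/4$, Dudley's inequality gives $\mathbb E\sup|X|\le C\delta\sqrt{d\log(1/\delta)}$.
- **(G4)** For $\phi\ge\epsilon$, the vectors of norm at most $R$ with at most $\phi d$ nonzero entries have width at most $CR\sqrt{\phi\Lambda}$.

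### A.1 The Limiting Kernel

Let $\Omega$ be the ball of radius $1/4$ about $x_0$. For $x,x'\in\Omega$, write

$$D=\|x-x'\|,\qquad \chi=\|\hat x-\hat x'\|\le\tfrac12,\qquad q=\langle\hat x,\hat x'\rangle=1-\chi^2/2.$$

Then

$$D^2=(\|x\|-\|x'\|)^2+\|x\|\|x'\|\chi^2.\tag{3}$$

Since $\kappa''(q)=1/(\pi\sqrt{1-q^2})$, we have

$$\kappa(q)=\frac1\pi+\frac q2+\sum_{k\ge2\text{ even}}\alpha_kq^k,\qquad \alpha_k\asymp k^{-5/2}.$$

By induction, $\kappa_L-2^{1-L}\kappa$ has nonnegative coefficients. Each kernel $\|x\|\|x'\|q^k$ is positive semidefinite, so the linear term gives $I_F\ge2^{-L}D^2$.

**Lemma 1.** *On $\Omega$ we have $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a $C^1$ map into a Hilbert space. Its derivative $J$ satisfies $J(x)^*J(x)=\mathrm{Id}$, and $G(x,x')=J(x)^*J(x')$ is $C$-Lipschitz in operator norm. Consequently,*

$$\|J(x)-J(x')\|^2\le CD,\qquad\|J(x'')^*(J(x)-J(x'))\|\le CD\quad(x''\in\Omega).\tag{4}$$

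*Proof.* Write $\chi=2\sin(\psi/2)$ and $m(\chi)=\sqrt{2-2\kappa(1-\chi^2/2)}$. Then

$$m(\chi)^2=\chi^2-\tfrac2\pi(\sin\psi-\psi\cos\psi).$$

The ratio $m(\chi)^2/\chi^2$ is analytic and positive on $[0,1]$, and equals $1$ at $0$. So $m$ is smooth, $m'(0)=1$ and $c\chi\le m(\chi)\le\chi$. Since $\kappa_L(q)=1-m^{\circ L}(\chi)^2/2$, we obtain

$$K(x,x')=\langle x,x'\rangle+\|x\|\|x'\|\,\beta(\|\hat x-\hat x'\|),$$

where $\beta$ is smooth and $\beta(0)=\beta'(0)=\beta''(0)=0$.

The function $u\mapsto\beta(\|u\|)$ is $C^2$, and its derivatives up to order two vanish at $0$. Elsewhere its third derivative has norm at most $C(|\beta'''|+|\beta''|/\|u\|+|\beta'|/\|u\|^2)\le C$. The first three derivatives of $\|x\|$ and $\hat x$ are bounded on $\Omega$, uniformly in $d$.

Hence $K$ has a $C$-Lipschitz Hessian, and $\partial_x\partial_{x'}K=\mathrm{Id}$ on the diagonal. The canonical feature map of a $C^2$ kernel is $C^1$, with $G=\partial_x\partial_{x'}K$. Expanding the products in terms of $G$ gives (4). ∎

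It follows that $2^{-L}D^2\le I_F\le D^2$, and (G1) gives $V(A)\asymp w(A)$. In particular,

$$c\epsilon\le V(A)\le\epsilon\quad\text{if }A\subseteq S\text{ contains }x_0+\{\pm\epsilon/\sqrt d\}^d.\tag{5}$$

**Lemma 2.** *Let $X,Y$ be centered Gaussian processes on a set $\mathcal P$, and let $u\mapsto x_u$ map $\mathcal P$ into $A\subseteq S$. Suppose that, for some $b\ge0$,*

$$I_X(u,u')\le I_F(x_u,x_{u'})+b\|x_u-x_{u'}\|^2+I_Y(u,u').$$

*Then $V_{\mathcal P}(X)\le(1+Cb)V(A)+V_{\mathcal P}(Y)$.*

*Proof.* Use (G1) to compare $X$ with $\sqrt{1+2^Lb}\,F(x_u)+Y(u)$, where $F$ and $Y$ are independent. ∎

### A.2 Finite Width

Define

$$\Psi_\theta(x)=\Big(h_L(x),\ \sqrt{2/n}\,(a\odot e(x))\,h_{L-1}(x)^T\Big),$$

where $e(x)$ lists the ReLU derivatives in layer $L$. At a kink we allow any value in $[0,1]$. Away from the kinks, $\Psi_\theta(x)$ is the gradient of $f_\theta(x)$ in $(a,W_L)$.

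Write $h_l'$ for the layers of $\theta'$. For $q\in[-1,1]$, put

$$q_0=q,\qquad q_l=\kappa(tq_{l-1}),\qquad\vartheta_t(q)=q_L+tq_{L-1}\big(1-\arccos(tq_{L-1})/\pi\big).$$

These functions are jointly continuous in $(t,q)\in[0,1]\times[-1,1]$.

**Lemma 3.** *Fix $t\in[0,1]$. W.h.p. all $h_l,h_l'$ are $C$-Lipschitz. Uniformly over inputs with norms in $[1/2,2]$ and over the choices at kinks,*

$$\langle h_l(x),h_l'(x')\rangle=\|x\|\|x'\|q_l+o_P(1),\qquad\langle\Psi_\theta(x),\Psi_{\theta'}(x')\rangle=\|x\|\|x'\|\vartheta_t(q)+o_P(1),$$

*where $q=\langle\hat x,\hat x'\rangle$.*

*Proof.* W.h.p. all weight matrices have operator norm at most $3\sqrt n$. This gives the Lipschitz bound.

Fix $x,x'$. Given the preceding layers, the pairs of preactivations in a layer are i.i.d. Gaussian, with cross-covariance $t\langle h_{l-1}(x),h'_{l-1}(x')\rangle$. Standard Gaussians $u,u'$ with correlation $\rho$ satisfy [10]

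$$2\,\mathbb E\,u_+u_+'=\kappa(\rho),\qquad2\,\mathbb P(u>0,u'>0)=1-\arccos(\rho)/\pi.$$

Corresponding output weights of $\theta$ and $\theta'$ have covariance $t$. Apply Bernstein's inequality layer by layer to the norms and inner products. Each asserted formula then holds with error at most $\delta$, outside an event of probability $Ce^{-c(\delta)n}$. Outside an event of similar probability, at most $C\sqrt\delta\,n$ preactivations of layer $L$ at $x$ lie in $[-\sqrt\delta,\sqrt\delta]$.

As $n/d\to\infty$, a union bound gives these statements on a $\delta$-net of size $(C/\delta)^d$. The Lipschitz bound extends the first formula to all inputs.

For the second formula, move from a net point to an input within distance $\delta$. The preactivation vector changes by at most $C\delta\sqrt n$, so at most $C\delta n$ of its entries change by more than $\sqrt\delta$. Hence $e$ changes in at most $C\sqrt\delta\,n$ entries. W.h.p. $\sum_ja_j^4\le4n$, so by Cauchy–Schwarz the sum of $a_j^2/n$ over these entries is at most $C\delta^{1/4}$. Thus $\Psi_\theta$ changes by at most $C\delta^{1/8}$, and likewise $\Psi_{\theta'}$. Since $\delta$ is arbitrary, the lemma follows. ∎

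**Lemma 4.** *(i) On an event for the hidden weights whose probability tends to one,*

$$\Big|\mathbb E_a\sup_A(b+a^Th_L)-\mathbb E\sup_A(b+F)\Big|=o(\sqrt d),$$

*uniformly over nonempty $A\subseteq\Omega$ and bounded functions $b$.*

*(ii) For deterministic $A$, we have $\sup_Af_\theta=\sqrt d\,V(A)+o_P(\sqrt d)$. The analogous statement holds for averages over a deterministic set of pairs, with $\bar F$ in place of $F$.*

*(iii) For small $\tau$, w.h.p. $\sup_\Omega|f_\theta-f_{\theta'}|\le\omega(\tau)\sqrt d$, where $\omega(\tau)\to0$ as $\tau\to0$.*

*Proof.* (i) Partition $A$ into at most $(C/\delta)^d$ cells of diameter at most $\delta$. On each cell, replace the process by its value at one point and $b$ by its supremum. By (G3), this changes either expectation by at most $C\delta\sqrt{d\log(1/\delta)}$. By Lemma 3 with $t=1$ and the error bound in (G1), the two discretized expectations differ by $o(\sqrt d)$. Now let $\delta\to0$.

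(ii) Combine (i) with (G2). For pairs, use the same argument with $(C/\delta)^{2d}$ cells.

(iii) Given the hidden weights, $f_\theta-f_{\theta'}$ is a Gaussian process that is $C$-Lipschitz in $L^2$. Its variance is $2\|x\|^2(1-tq_L)+o_P(1)$, with $q_L$ evaluated at $q=1$. The leading term vanishes as $\tau\to0$. Apply (G3) and (G2). ∎

## B Proofs

### B.1 Proof of Proposition 1

We isolate the part of $F$ that varies at scale $r$. Let

$$\zeta(q)=2^{1-L}\sum_{k\text{ even},\ r^{-2}\le k\le4r^{-2}}\alpha_kq^k,$$

and let $Z$ be an independent centered Gaussian process with covariance $\|x\|\|x'\|\zeta(q)$. Since $1-q^k\asymp\min(1,k\chi^2)$, we have

$$\zeta(1)\asymp r^3,\qquad\zeta(1)-\zeta(q)\asymp\min(r^3,r\chi^2).$$

The increments of $Z$ are

$$I_Z=(\|x\|-\|x'\|)^2\zeta(1)+2\|x\|\|x'\|\big(\zeta(1)-\zeta(q)\big).$$

Hence $I_Z\le C\min(r^3,rD^2)$ everywhere, and $I_Z\ge cr\chi^2$ when $\chi\le2r$. Set

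$$U(x)=C_1r^{-1/2}Z(x)+\gamma_0\|x\|,$$

where $\gamma_0$ is an independent standard Gaussian. By (3), $U$ has the required increments if $C_1$ is large. The term $s\gamma_0\|x\|$ contributes at most $C/\sqrt d$ to $V_A(F+sU)$.

**Convexity.** Subtracting the covariance of $Z$ from $K$ leaves a positive semidefinite kernel. Let $F_0$ be an independent process with this kernel. The function $H(\lambda)=V_A(F_0+\lambda Z)$ is convex and nondecreasing for $\lambda\ge0$, and $V_A(F+bZ)=H(\sqrt{1+b^2})$. For $b^2\le3$, convexity on $[1,2]$ gives

$$V_A(F+bZ)-V(A)\le\frac{b^2}2\big(V_A(F+\sqrt3Z)-V(A)\big).\tag{6}$$

**Localization.** Put $R=Mr$. Choose a maximal subset of $A$ with pairwise distances greater than $2R$, and call its points centers. Let $\rho(x)$ be $x$ minus its nearest center, with ties broken in a fixed order. Then $\|\rho(x)\|\le2R$ and $w(\rho(A))\le w_A(2R)$.

If $D\le R$, then $\|\rho(x)-\rho(x')\|\ge D$. Indeed, equality holds when the centers coincide, and otherwise the left side is at least $2R-D$. If $D>R$, then $r^3\le rD^2/M^2$. In both cases,

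$$3I_Z\le Cr\|\rho(x)-\rho(x')\|^2+CrD^2/M^2.$$

Lemma 2 with $Y=C\sqrt r\langle\gamma,\rho(x)\rangle$ gives

$$V_A(F+\sqrt3Z)-V(A)\le CrV(A)/M^2+C\sqrt r\,w_A(2Mr).$$

Insert this in (6) with $b^2=C_1^2s^2/r$, and use (2). The right side of (6) is then at most $Cs^2(M^{-2}+c_1)V(A)$, with $C$ independent of $M$ and $c_1$. Choose $M$ large and $c_1$ small, so that $C(M^{-2}+c_1)\le1/4$ and $C_1^2c_1\le3$. ∎

### B.2 Proof of Proposition 2

The feature vector of $\bar F$ is $\Phi(x)+\Gamma(x,\Delta)$, where

$$\Gamma(x,\Delta)=\tfrac12\big(\Phi(x+\Delta)+\Phi(x-\Delta)\big)-\Phi(x).$$

The derivative of $\Gamma$ in the direction $(u,u')$ is

$$\tfrac12\big(J(x+\Delta)-J(x)\big)(u+u')+\tfrac12\big(J(x-\Delta)-J(x)\big)(u-u').$$

The constraints $x\pm\Delta\in S$ and $\|\Delta\|\le r$ are convex, so we can integrate this derivative along the segment between two pairs. Let $\Gamma,\Gamma'$ be the values at the two pairs, and put $D_\Delta=\|\Delta-\Delta'\|$. By (4),

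$$\|\Gamma-\Gamma'\|\le C\sqrt r\,(D+D_\Delta),\qquad|\langle\Phi(x)-\Phi(x'),\Gamma-\Gamma'\rangle|\le CrD(D+D_\Delta).$$

Thus $I_{\bar F}\le I_F+CrD^2+CrD_\Delta^2$. Apply Lemma 2 with $Y=C\sqrt r\langle\gamma,\Delta\rangle$, and use $V(A)\le\epsilon$. ∎

### B.3 Proof of Proposition 3

We may assume that $A$ is finite and nonempty. Put $r=\epsilon\sqrt\phi$, $\mu=\lambda/2$ and

$$\mathrm{err}(\phi)=r\epsilon+r^{3/2}\sqrt{\phi\Lambda}+\epsilon^{5/2}.$$

For $C_0\ge1$, the hypothesis on $\phi$ bounds each of the three terms by $C_0^{-3/4}\epsilon\phi^2$. Hence

$$\mathrm{err}(\phi)\le3C_0^{-3/4}\epsilon\phi^2.\tag{7}$$

For each $x\in A$, fix a set $T(x)$ of exactly $k$ coordinates with slack at least $\lambda$. For $\nu\in\{\pm1\}^d$, define $\Delta=\Delta(x,\nu)$ by $\Delta_i=\epsilon(\nu_i-\sigma_i)/\sqrt d$ on $T(x)$ and $\Delta_i=0$ elsewhere. Then $\|\Delta\|\le2r$, and both $x+\Delta$ and $x-\mu\Delta$ lie in $S$. Define the process $Q$ by

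$$(2+1/\mu)\,F(x)=F(x-\mu\Delta)/\mu+F(x+\Delta)+Q(x,\nu).\tag{8}$$

We evaluate (8) at the maximizer $x^*$ of $F$ on $A$ and at $\nu=\operatorname{sign}\gamma$, where $\gamma$ is independent of $F$. The first term on the right has expectation at most $\sqrt d\,v/\mu$.

**The second term.** By independence, $\mathbb E\langle\gamma,x^*+\Delta\rangle=\sqrt{2/\pi}\,\epsilon\phi\sqrt d$. For every $b>0$, Lemma 2 therefore gives

$$d^{-1/2}\,\mathbb EF(x^*+\Delta)+\sqrt{2/\pi}\,b\epsilon\phi\le V_S(F+b\langle\gamma,\cdot\rangle)\le v+Cb^2\epsilon.$$

Taking $b$ to be a small multiple of $\phi$, we obtain

$$d^{-1/2}\,\mathbb EF(x^*+\Delta)\le v-c\epsilon\phi^2.\tag{9}$$

**The third term.** The feature vector of $Q$ is $\Phi(x)-\Gamma$, where now

$$\Gamma=\Phi(x+\Delta)-\Phi(x)+\frac{\Phi(x-\mu\Delta)-\Phi(x)}\mu=\int_0^1\big(J(x+u\Delta)-J(x-u\mu\Delta)\big)\Delta\,du.$$

By (4), every such vector satisfies $\|\Gamma\|^2\le Cr^3$ and $|\langle\Phi(x')-\Phi(x''),\Gamma\rangle|\le Cr^2\|x'-x''\|$. Since $r^2D\le rD^2+r^3$, it follows that

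$$I_Q\le I_F+CrD^2+Cr^3.\tag{10}$$

Round each non-free $\sigma_i$ to its sign. Round each free $\sigma_i$ toward zero to a multiple of $\epsilon^2$. The resulting point $\tilde x$ satisfies $\|x-\tilde x\|\le\epsilon^3$. Define the *class* of $(x,\nu)$ to be $(\tilde x,T(x),\nu|_{T(x)})$.

Within a class, $\|\Delta-\Delta'\|\le D$. The quotient in the definition of $\Gamma$ has derivative

$$\mu^{-1}\big(J(x-\mu\Delta)-J(x)\big)u-J(x-\mu\Delta)u'$$

in the direction $(u,u')$. Its norm is at most $C\sqrt{r/\mu}\,\|u\|+\|u'\|$, and $r/\mu\le2/\epsilon$. The other terms of the feature vector are $C$-Lipschitz. Hence

$$I_Q\le CD^2/\epsilon\quad\text{within a class.}\tag{11}$$

Call two distinct classes adjacent if $\|\tilde x-\tilde x'\|\le3r$. Their rounded points then differ in at most $9k$ coordinates: at most $6k$ coordinates are free in one of the points, and at most $9k/4$ others have opposite signs. Each rounded coordinate takes at most $C\epsilon^{-2}$ values. Moreover $\sum_{j\le9k}\binom dj\le(1+\phi)^d\phi^{-9k}\le e^{Ck\Lambda}$. Counting also the choices of $T$ and $\nu|_T$, each class has at most $e^{Ck\Lambda}$ neighbors.

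Color the classes greedily with at most $e^{Ck\Lambda}$ colors, so that adjacent classes have different colors. Give each color an independent standard Gaussian, independent also of $\gamma$, and set

$$Y(x,\nu)=Cr^{3/2}\,\gamma_{\mathrm{color}(x,\nu)}+C\epsilon^{-1/2}\langle\gamma,x-\tilde x\rangle.$$

Then $I_Q\le I_F+CrD^2+I_Y$ in each of the three possible cases.

- For indices in the same class, this follows from (11).
- For indices of different colors, it follows from (10).
- For different classes of the same color, $D\ge3r-2\epsilon^3\ge r$. So $r^3\le rD^2$, and (10) again suffices.

The expected maximum of $m$ standard Gaussians is at most $\sqrt{2\log m}$. Lemma 2 therefore yields

$$d^{-1/2}\,\mathbb E\sup Q\le v+C\,\mathrm{err}(\phi).\tag{12}$$

**Conclusion.** Take expectations in (8) and use (9) and (12):

$$(2+1/\mu)\,\big(V(A)-v\big)\le-c\epsilon\phi^2+C\,\mathrm{err}(\phi).$$

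The constants here do not depend on $C_0$. By (7), the right side is at most $-c\epsilon\phi^2/2$ when $C_0$ is large. Finally, $2+1/\mu\le4/\lambda$. ∎

### B.4 Proof of Theorem 1

By symmetry, assume that the label is $-1$, so that the attack maximizes $f_\theta$. Every covering family below has a size bounded independently of $d$. Lemma 4(ii) thus applies to all its members at once.

**Step 1: near-optimal points of the cube have few free coordinates.** Let $p=\infty$, $\phi_0=C_0(\epsilon\Lambda)^{2/3}$ and $k_0=\lceil\phi_0d\rceil$. Let $S'$ be the compact set of points of $S$ with at most $k_0$ free coordinates.

Cover $S\setminus S'$ by the sets whose number of free coordinates lies in $[k,2k)$, for $k=k_0,2k_0,4k_0,\dots$ Proposition 3 with $\lambda=\epsilon^2$ bounds the value $V$ of each set by $v-c\epsilon^3\phi_0^2$. So there is $\eta_1>0$, depending only on $L$ and $\epsilon$, such that w.h.p. all $\eta_1$-optimal points for $\theta$ or $\theta'$ lie in $S'$.

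For $x,x'\in S'$, let $j(x,x')$ count the coordinates that are non-free in both points and have opposite signs. Then

$$x-x'=u+u',\qquad u\text{ has at most }2k_0+j(x,x')\text{ nonzero entries},\qquad\|u'\|\le\epsilon^3,\tag{13}$$

where $u$ and $u'$ have disjoint supports. Also $j(x,x')\le dD^2/\epsilon^2$.

**Step 2: verification of (2).** Let $A=S$ if $p=2$, and $A=S'$ if $p=\infty$. By (5), $V(A)\ge c\epsilon$. Take $r=c_2r_-$ with $c_2$ a small constant.

If $p=2$, then $w_A(2Mr)\le2Mr=2M\sqrt{c_2}\,\epsilon\sqrt r$.

If $p=\infty$, then $2Mr\le\epsilon\sqrt{\phi_0}$ for small $\epsilon$. So points within distance $2Mr$ have $j\le k_0$. By (13) and (G4),

$$w_A(2Mr)\le Cr\sqrt{\phi_0\Lambda}+\epsilon^3\le C\sqrt{c_2}\,\epsilon\sqrt r+\epsilon^3.$$

In both cases, (2) holds if we choose first $c_2$ and then $\epsilon_0$ small enough.

**Step 3: proof of (a).** Put $s=\tau/t$, and take $\tau_0$ so small that $s^2\le\min(1,c_1r)$. Let $\xi_a$ be the output block of $\xi$. Then

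$$f_{\theta'}/t=X+sY,\qquad X=a^Th_L',\qquad Y=\xi_a^Th_L'.$$

Let $B=\{x\in A:\|\hat x-\hat z\|\le r\}$, and suppose that it is nonempty. Condition on $\theta$, $z$ and the hidden weights of $\theta'$. This fixes $B$ and $X$, while $\xi_a$ remains standard Gaussian.

Take $U$ from Proposition 1. On $B$ we have $I_F\le D^2\le I_U$. By Lemma 4(i) and then (G1), w.h.p.

$$\mathbb E_{\xi_a}\sup_B(X+sY)\le\mathbb E_F\sup_B(X+sF)+o(\sqrt d)\le\mathbb E_U\sup_A(X+sU)+o(\sqrt d).$$

The last expectation does not involve $z$. It is a $C$-Lipschitz function of $a$, and $a$ is independent of the hidden weights. By Lemma 4(i), applied conditionally on $U$, its mean over $a$ is $\sqrt d\,V_A(F+sU)+o(\sqrt d)$. Using (G2) once for $\xi_a$ and once for $a$, and then Proposition 1, we get

$$\sup_Bf_{\theta'}/t\le(1+s^2/4)\,V(A)\sqrt d+o_P(\sqrt d).$$

On the other hand, $\theta'$ has the law of $\theta$, and $1/t=\sqrt{1+s^2}\ge1+s^2/3$. By Lemma 4(ii),

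$$\sup_Sf_{\theta'}/t\ge(1+s^2/3)\,V(A)\sqrt d-o_P(\sqrt d).$$

So w.h.p. no point of $B$ is $c\tau^2\epsilon$-optimal for $\theta'$. Take $\eta\le c\tau^2\epsilon$, and also $\eta\le\eta_1$ if $p=\infty$. Then every $\eta$-optimal $z'$ lies in $A\setminus B$. This proves the angular bound in (a), and (3) gives the Euclidean one.

**Step 4: near-optimal points are close to each other.** We claim that there is $\eta_2>0$, depending only on $L$ and $\epsilon$, such that w.h.p. the $\eta_2$-optimal points for $\theta$ form a set of diameter at most $Cr_+$. Write a pair of points as $x\pm\Delta$.

*The case $p=2$.* Contract $S$ about $x_0$ by a factor $b\in[0,1]$, and call the image $S_b$. With $x_u=x'+u(x-x')$, we have

$$I_F(x,x')=\int_0^1\!\!\int_0^1(x-x')^TG(x_u,x_{u'})(x-x')\,du\,du'.$$

The contraction moves each point by at most $(1-b)\epsilon$. By Lemma 1 and for small $\epsilon$, the increment between the contracted points is at most

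$$b^2\big(I_F+C(1-b)\epsilon D^2\big)\le b^2(2-b)I_F\le bI_F.$$

Thus $V(S_b)\le\sqrt b\,v$ by (G1).

Now consider the pairs with $R/2<\|\Delta\|\le R$, where $R=2^{-i}\epsilon$ and $i\ge0$. By the parallelogram law, their midpoints lie in $S_b$ with $b^2=1-R^2/(4\epsilon^2)$. Proposition 2 bounds their value by

$$v-cR^2/\epsilon+CR\epsilon+CR^{3/2}.$$

If $R$ exceeds a large constant times $\epsilon^2$, this is at most $v-c\epsilon^3$. Lemma 4(ii) proves the claim.

*The case $p=\infty$.* By Step 1, it suffices to consider pairs in $S'$. If $j<2k_0$, then (13) bounds their distance by $C\epsilon\sqrt{\phi_0}\le Cr_+$.

Group the other pairs according to $j\in[k,2k)$, where $k=2k_0,4k_0,\dots$ Put $\phi=k/d$. The midpoint of such a pair has at least $k$ coordinates of slack at least $1/2$, and at most $2k+2k_0\le3k$ free coordinates. By (13) and (G4),

$$\|\Delta\|\le2\epsilon\sqrt\phi,\qquad w(\mathcal D)\le C\epsilon\phi\sqrt\Lambda+\epsilon^3.$$

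Proposition 2, combined with Proposition 3 for $\lambda=1/2$, bounds the value of the group by $v-c\epsilon\phi^2+C\,\mathrm{err}(\phi)$. These constants remain valid when $C_0$ is increased. By (7), we may therefore fix $C_0$ at the outset so that the bound is at most $v-c\epsilon\phi_0^2/2$. Lemma 4(ii) again proves the claim.

**Step 5: proof of (b).** By Lemma 4(iii), w.h.p. every point that is $\eta$-optimal for $\theta'$ is $(\eta+2\omega(\tau))$-optimal for $\theta$. Decrease $\tau_0$ and $\eta$ so that $\eta+2\omega(\tau)\le\eta_2$, and apply Step 4. ∎

### B.5 Proof of Theorem 2

Choose maximizers $z_i$ for $\theta$ and $z_i'$ for $\theta'$, as measurable functions of the respective parameters. By Rademacher's theorem, each summand of $\mathcal L_\epsilon$ is almost surely differentiable at $\theta$.

The $i$-th summand dominates the loss at the fixed input $z_i$, with equality at $\theta$. Its gradient in $(W_L,a)$ therefore lies in the Clarke subdifferential of that loss. For some choice of derivatives at the kinks, it equals

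$$-\,\frac{y_i}{1+e^{y_if_\theta(z_i)}}\,\Psi_\theta(z_i).\tag{14}$$

By (5) and Lemma 4(ii), w.h.p. $-y_if_\theta(z_i)\ge c\epsilon\sqrt d$. So the scalar factor in (14) is $-y_i+o_P(1)$. The same holds at $\theta'$.

Define $K_{\rm top}(x,x')=\|x\|\|x'\|\vartheta_1(\langle\hat x,\hat x'\rangle)$ and

$$B_{ij}=K_{\rm top}(z_i,z_j)-K_{\rm top}(z_i,z_j')-K_{\rm top}(z_i',z_j)+K_{\rm top}(z_i',z_j').$$

Lemma 3 is uniform over inputs, so it applies to these random points. It gives

$$N^2\|\nabla_{\rm top}\mathcal L_\epsilon(\theta)-\nabla_{\rm top}\mathcal L_\epsilon(\theta')\|^2=\sum_{i,j}y_iy_jB_{ij}+O\big(N^2\|\vartheta_t-\vartheta_1\|_\infty\big)+o_P(1).\tag{15}$$

**Diagonal terms.** Put $q=\langle\hat z_i,\hat z_i'\rangle$ and $\chi=\|\hat z_i-\hat z_i'\|$. Since $\vartheta_1(1)=2$,

$$B_{ii}=2(\|z_i\|-\|z_i'\|)^2+2\|z_i\|\|z_i'\|\big(2-\vartheta_1(q)\big).$$

For $t=1$, the proof of Lemma 1 gives $1-q_l\asymp\chi^2$ and $q_l\ge7/8$. Hence

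$$2-\vartheta_1(q)=(1-q_L)+(1-q_{L-1})+q_{L-1}\arccos(q_{L-1})/\pi\asymp\chi.$$

Thus $c\chi\le B_{ii}\le C\|z_i-z_i'\|$. (For two points at angular distance of order $\epsilon$, this gives the $\sqrt\epsilon$ variation mentioned in the introduction.) By Theorem 1, w.h.p.

$$cr_-\le B_{ii}\le Cr_+.$$

**Off-diagonal terms.** For small $\epsilon$, points in different budgets satisfy $|\langle\hat x,\hat x'\rangle|\le3/4$. The function $\vartheta_1$ is smooth on $[-3/4,3/4]$, so $\|\partial_x\partial_{x'}K_{\rm top}\|\le C$ on the product of the two budgets. Both budgets are convex, and integration along segments gives

$$|B_{ij}|\le C\|z_i-z_i'\|\,\|z_j-z_j'\|\le Cr_+^2.$$

For both norms, $r_+^2/r_-\to0$ as $\epsilon\to0$. So for $\epsilon\le\epsilon_0(L,N)$, the sum in (15) lies between $cNr_-$ and $CNr_+$. By joint continuity, $\|\vartheta_t-\vartheta_1\|_\infty\to0$ as $\tau\to0$. Choose $\tau_0$ so that the second term of (15) is at most a quarter of this lower bound. Dividing by $N^2$ and taking square roots proves the first assertion.

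**The vanilla loss.** For $\epsilon=0$, formula (14) holds with $z_i=z_i'=x_i$. By Lemma 3, $\|\Psi_\theta(x_i)\|^2=2+o_P(1)$ and

$$\|\Psi_\theta(x_i)-\Psi_{\theta'}(x_i)\|^2=4-2\vartheta_t(1)+o_P(1).$$

The leading term vanishes as $\tau\to0$. So does the limiting conditional variance of $f_\theta(x_i)-f_{\theta'}(x_i)$, computed in the proof of Lemma 4(iii). The scalar factor in (14) is bounded and Lipschitz in the logit, and the second assertion follows. ∎
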